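\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}

\title{\bf A short proof of the pairing saddle formula for the moments of the spectral form factor in SYK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Legramandi and Talwar computed the contribution of the pairing saddle points to the moments of the spectral form factor in the SYK model with even $q\geq4$. They found Gaussian moments, with a first correction to the $k$th moment proportional to $k(k-1)\,q!/N^q$. We give a shorter proof of their formula, with an explicit order for the remainder. The collective fields that connect different pairs of replicas are integrated out by one elementary Pfaffian identity, which replaces the one loop analysis, the propagators and the classification of Feynman diagrams. As in the original work, the formula concerns the formal $1/N$ expansion, at fixed $k$ and time, around products of the two-replica ramp saddles of Saad, Shenker and Stanford. These saddles are taken as given, and we do not prove that they dominate the path integral.
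\end{abstract}

\tableofcontents

\section{Introduction}

At late times the spectral form factor of a chaotic quantum system,
\begin{equation}
|Z(\ii T)|^2=\Tr[e^{-\ii TH}]\,\Tr[e^{\ii TH}],
\end{equation}
is expected to follow random matrix theory. Its average should grow along a linear ramp, on which $Z(\ii T)$ should fluctuate like a Gaussian variable. The variable is real if the spectrum is symmetric about zero, and complex otherwise. The moments $\langle|Z(\ii T)|^{2k}\rangle$ measure how well a given system obeys this prediction.

In the Sachdev--Ye--Kitaev (SYK) model of $N$ Majorana fermions with $q$-body interactions, Saad, Shenker and Stanford \cite{SSS} traced the ramp to a family of saddle points correlating two replicas. The $k$th moment involves $2k$ replicas. It has \emph{pairing saddle points}, in which the replicas are grouped into pairs and each pair sits on a two-replica saddle. Such configurations were considered for a spin glass in \cite{Winer}. Legramandi and Talwar expanded around them in SYK and obtained the following result, which is equation (1.5) of \cite{LT} together with its counterpart for $q=2$ mod 4.

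\begin{theorem}
Let $N$ and $q\geq4$ be even, and hold $q$, $k$ and $JT$ fixed. Take as given the two-replica family of ramp saddles described in section \ref{sec:sff}. Let $K_k$ be the contribution of the pairing saddle points to $\langle|Z(\ii T)|^{2k}\rangle$, as a formal expansion in $1/N$. Then
\begin{equation}\label{main}
\frac{K_k}{K_1^k}=c_k\left[1+\frac{k(k-1)}{4}\frac{q!}{N^q}\,T^2|\overline\Delta_E|^2+O(N^{1-q})\right],
\end{equation}
where $c_k=k!$ for $q=0$ mod $4$ and $c_k=(2k-1)!!$ for $q=2$ mod $4$.
\end{theorem}

Here $\overline\Delta_E$, defined in \eqref{DeltaE}, is the energy mismatch between two paired replicas, averaged over the family. It contains an explicit factor of $N$, so the displayed correction is the term of order $N^{2-q}$. The scope of the theorem is that of the derivation in \cite{LT}. Identifying $K_k$ with the full moment on the ramp requires the pairing saddles to dominate. This is supported numerically in \cite{LT}, and is proved neither there nor here.

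The main work in \cite{LT} is to show that nothing else contributes up to order $N^{2-q}$. There the one loop determinant is first shown to factorise over the pairs. The propagators of the fields connecting different pairs are then computed, several infinite classes of diagrams are shown to vanish, and the remaining diagrams are ordered by power counting (section 3.4 and appendix B of that paper).

We avoid these steps by never expanding the logarithm of the fermion Pfaffian. If two entries $x$ and $y$ of the self-energy connecting different pairs are switched on, the Pfaffian is multiplied by exactly
\begin{equation}\label{idea}
1-xy\,g\,g',
\end{equation}
where $g$ and $g'$ are fermion two-point functions inside the pairs. The coefficients of $1$, $x^q$ and $x^qy^q$ in the $N$th power of \eqref{idea} are all that the theorem needs.

Several ingredients come from earlier work. From \cite{LT} we keep the splitting of the fields into parallel and perpendicular parts, and the last step, in which the saddle point equations produce $\overline\Delta_E$. That paper also notes that at one loop the perpendicular $G$ sets the perpendicular $\Sigma$ to zero, as do Bettaque and Swingle in a related problem \cite[section 2.3]{BS}. We use this mechanism to all orders. The closest precedent is the treatment of the fourth moment in SYK with one time point by Saad, Shenker, Stanford and Yao \cite[section 2.2]{SSSY}, who freeze the self-energy inside the pairs and integrate over the other fields. Around the replica-diagonal saddle, corrections of order $N^{2-q}$ are well known \cite{KS,BBNR}, and they are associated with fluctuations in the overall scale of the spectrum \cite{JV,BBNR}.

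Section \ref{sec:toy} illustrates the method in SYK with one time point. Section \ref{sec:syk} contains the proof and can be read on its own. We discuss its reach in section \ref{sec:disc}. Appendix \ref{app} checks the coefficient at finite $N$ without a path integral and is not used in the proof.

\section{SYK with one time point}\label{sec:toy}

Shrinking the time contour to a point turns the partition function into a Grassmann integral $z$ over $N$ variables, where $q$ divides $N$. Its fourth moment is \cite[(2.20)]{SSSY}
\begin{equation}
\langle z^4\rangle=\int\prod_{a<b}\frac{\dd G_{ab}\,\dd\Sigma_{ab}}{2\pi\ii/N}\,
(\Sigma_{12}\Sigma_{34}-\Sigma_{13}\Sigma_{24}+\Sigma_{14}\Sigma_{23})^N\,
e^{N\sum_{a<b}(G_{ab}^q/q-\Sigma_{ab}G_{ab})}.
\end{equation}
For the pairing $\{1,2\},\{3,4\}$ we expand in $U=\frac Nq(G_{13}^q+G_{14}^q+G_{23}^q+G_{24}^q)$. Integrating over one of these four fields replaces it by $N^{-1}\partial/\partial\Sigma_{ab}$, acting on the power of the Pfaffian at $\Sigma_{ab}=0$. We therefore only have to read off coefficients of a polynomial.

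The term without $U$ gives two copies of the integral for $\langle z^2\rangle$. The term linear in $U$ vanishes, because $\Sigma_{13}$ occurs only together with $\Sigma_{24}$, and $\Sigma_{14}$ only together with $\Sigma_{23}$. The term $U^2/2$ inserts
\begin{equation}
2\,\frac{N^2}{q^2}\,\frac{q!^2}{N^{2q}}\binom Nq(\Sigma_{12}\Sigma_{34})^{-q}.
\end{equation}
On the saddles $\Sigma_{12}^q=\Sigma_{34}^q=1$. The three pairings thus contribute $3+6\,q!\,q^{-2}N^{2-q}+\dots$ to $\langle z^4\rangle/\langle z^2\rangle^2$, in agreement with \cite[(2.36)]{SSSY} and \cite[(2.17)]{LT}.

\section{The SYK model}\label{sec:syk}

The same calculation works with a time direction and any number of replicas. The Hamiltonian is
\begin{equation}
H=\ii^{q/2}\sum_{A}J_A\psi_A,\qquad \psi_A=\psi_{i_1}\cdots\psi_{i_q},\qquad\{\psi_i,\psi_j\}=\delta_{ij},
\end{equation}
where $A=\{i_1<\dots<i_q\}$ runs over the $q$-element subsets of $\{1,\dots,N\}$. The $J_A$ are independent centred Gaussian variables of variance $\sigma^2=J^2(q-1)!/N^{q-1}$. Sections \ref{sec:fields} and \ref{sec:sff} define the objects in the theorem, and sections \ref{sec:k} and \ref{sec:corr} prove it.

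\subsection{Collective fields}\label{sec:fields}

Label the traces by $a\in\{L_1,R_1,\dots,L_k,R_k\}$. We combine a replica and a time into one index $\alpha=(a,t)$, ordered first by replica and then by time, and write $\sum_\alpha=\sum_a\int_0^T\dd t$. The indices $\alpha,\beta,\gamma,\delta$ belong to replicas $a,b,c,d$. One averages over the couplings, imposes $G_{\alpha\beta}=\frac1N\sum_i\psi_i^\alpha\psi_i^\beta$ with a multiplier $\Sigma_{\alpha\beta}$, and integrates over the antiperiodic fermions. This gives the standard representation (see \cite[(20)]{SSS} for $k=1$)
\begin{equation}\label{action}
\begin{gathered}
\langle|Z(\ii T)|^{2k}\rangle=\int DG\,D\Sigma\;e^{-I},\\
e^{-I}=\Pf(\partial_t-\Sigma)^N\exp\Big\{-N\sum_{\alpha<\beta}\Big(\Sigma_{\alpha\beta}G_{\alpha\beta}-\frac{J^2}{q}s_{ab}G_{\alpha\beta}^q\Big)\Big\}.
\end{gathered}
\end{equation}
The signs are
\begin{equation}\label{signs}
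s_{ab}=-\epsilon_a\epsilon_b,\qquad\epsilon_{L_r}=1,\qquad\epsilon_{R_r}=-\ii^q.
\end{equation}
We treat kernels as antisymmetric matrices, so in particular they vanish on the diagonal. Since $\Sigma$ represents a delta function, the measure for each independent component satisfies $\int\dd G\,\dd\Sigma\,e^{-N\Sigma G}f(\Sigma)=f(0)$. Integration by parts then gives, for any polynomial $h$,
\begin{equation}\label{delta}
\int\dd G\,\dd\Sigma\;e^{-N\Sigma G}\,h(G)f(\Sigma)=h(N^{-1}\partial_\Sigma)f\,\big|_{\Sigma=0}.
\end{equation}

The saddle point equations are
\begin{equation}\label{saddle}
\mathsf G=(\partial_t-\mathsf\Sigma)^{-1},\qquad\mathsf\Sigma_{\alpha\beta}=J^2s_{ab}\,\mathsf G_{\alpha\beta}^{q-1}.
\end{equation}
The \emph{contribution} of a family of saddles has its usual meaning. Write the fields as a saddle plus $N^{-1/2}$ times a fluctuation transverse to the family. Keep the quadratic action in the exponent, expand everything else in powers of $N^{-1/2}$, apply Wick's theorem, and integrate over the family. Each order contains finitely many terms, and the odd orders vanish by parity. The symbol $O(N^{-p})$ always refers to the order in this formal series.

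\subsection{The spectral form factor}\label{sec:sff}

For $k=1$ the ramp saddles of \cite{SSS} are built from thermofield double correlators by summing over images. They are labelled by an auxiliary inverse temperature $\beta_{\rm aux}$ and a relative time shift. We include their images under the discrete symmetries of the two-replica action, among them $L\leftrightarrow R$. As in \cite{SSS,LT}, both labels are treated as collective coordinates of a family of solutions of \eqref{saddle} with no other zero modes.\footnote{For $\beta_{\rm aux}$ this treatment rests on the large $T$ analysis of \cite{SSS}, and it is part of what the theorem takes as given. If the integral over $\beta_{\rm aux}$ is cut off, the same cutoff is to be used for every pair of replicas.} On this family $\mathsf G_{LR}\neq0$, while $\mathsf G_{LL}$ and $\mathsf G_{RR}=\mathsf G_{LL}^*$ depend only on the time difference. The leading order weight defines a real measure $\widetilde\mu$ on the family, which we normalise to one.

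The contribution of the family is $K_1$. Write $K_1\langle f\rangle_1$ for its contribution when a functional $f$ of the fields is inserted. If $f$ does not depend on $N$, the definition of the expansion gives
\begin{equation}\label{leading}
\langle f\rangle_1=\int\dd\widetilde\mu\;f(\mathsf G,\mathsf\Sigma)+O(N^{-1}).
\end{equation}
The energy mismatch and its average are defined by
\begin{equation}\label{DeltaE}
\Delta_E=\ii\,\frac Nq\,\partial_t(\mathsf G_{LL}+\mathsf G_{RR})\big|_{t\to0^+},\qquad
\overline\Delta_E=\int\dd\widetilde\mu\;\Delta_E.
\end{equation}
Both are purely imaginary.

\subsection{General $k$}\label{sec:k}

Consider the pairing with blocks $\{L_r,R_r\}$, $r=1,\dots,k$. Split $G=G_\parallel+G_\perp$ into entries inside a block and entries between blocks, and do the same for $\Sigma$. Let $\sum^\perp$ denote the sum over $\alpha<\beta$ in different blocks. Then \eqref{action} reads
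\begin{equation}\label{split}
e^{-I}=\Big(\prod_{r=1}^ke^{-I_r}\Big)\,P^N\,e^{-N\sum^\perp\Sigma_{\alpha\beta}G_{\alpha\beta}}\;e^{U},\qquad
U=\frac{NJ^2}{q}{\sum}^\perp s_{ab}G_{\alpha\beta}^q.
\end{equation}
Here $I_r$ is the two-replica action of block $r$, and
\begin{equation}\label{P}
P=\frac{\Pf(\partial_t-\Sigma_\parallel-\Sigma_\perp)}{\Pf(\partial_t-\Sigma_\parallel)}
=\Big\langle\exp{\sum}^\perp\Sigma_{\alpha\beta}\chi_\alpha\chi_\beta\Big\rangle_g.
\end{equation}
The last average is over a single Gaussian Grassmann field with two-point function
\begin{equation}
\langle\chi_\alpha\chi_\beta\rangle_g=g_{\alpha\beta},\qquad g=(\partial_t-\Sigma_\parallel)^{-1}.
\end{equation}

The matrix $g$ is block diagonal for every $\Sigma_\parallel$, on or off the saddle. Hence $P$ has no term linear in $\Sigma_\perp$, and $I-\sum_rI_r$ starts at second order in the perpendicular fields. We therefore obtain a saddle by placing each block on a ramp saddle and setting $G_\perp=\Sigma_\perp=0$. For the same reason the quadratic action does not mix parallel and perpendicular fluctuations, so the perpendicular ones may be integrated first.

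The pairing saddles are these configurations and their images under replica symmetry. For $q=0$ mod 4, the action is invariant under separate permutations of the $L$ and the $R$ replicas, which produce the $k!$ pairings of $L$'s with $R$'s. For $q=2$ mod 4, all the signs \eqref{signs} equal $-1$, so every permutation is a symmetry and all $(2k-1)!!$ pairings occur. Different pairings give different saddles, since $\mathsf G_{LR}\ne0$. Thus $K_k$ is $c_k$ times the contribution of the pairing in \eqref{split}.

\subsection{$1/N$ corrections}\label{sec:corr}

The interaction $U$ is $N$ times a homogeneous polynomial of degree $q$ in fields that vanish on the saddle. After rescaling the fluctuations it carries a factor $N^{1-q/2}$, so
\begin{equation}\label{truncate}
e^U=1+U+\tfrac12U^2+O(N^{3-3q/2}).
\end{equation}
We now integrate these three terms over the perpendicular fields exactly, at fixed parallel fields. By \eqref{delta}, for any polynomial $h$,
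\begin{equation}\label{bracket}
[h]\equiv\int DG_\perp D\Sigma_\perp\;P^Ne^{-N\sum^\perp\Sigma_{\alpha\beta}G_{\alpha\beta}}\,h(G_\perp)
=h\Big(\frac1N\frac{\partial}{\partial\Sigma_\perp}\Big)P^N\,\Big|_{\Sigma_\perp=0}.
\end{equation}
The right side involves only finitely many orders of the Taylor series of $P^N$ at $\Sigma_\perp=0$, and it is also what the expansion around the saddle gives, term by term.\footnote{As $q>2$, the perpendicular quadratic action has the form $N\Sigma\cdot G+\frac N2\Sigma\cdot C\Sigma$, which is nondegenerate for every $C$. With sources $e^{N(j\cdot G+l\cdot\Sigma)}$, both \eqref{delta} and completing the square give $e^{N(l\cdot j-j\cdot Cj/2)}$. So Wick's theorem for this action is the rule \eqref{delta}. The factor $e^{-N\Sigma\cdot C\Sigma/2}$ and the remaining vertices of $N\log P$ then recombine into the Taylor series of $P^N$.}

Each monomial of $U$ or $U^2$ involves at most two entries of $G_\perp$. It is therefore enough to know $P$ when only two entries of $\Sigma_\perp$ are switched on, say $\Sigma_{\alpha\beta}=x$ and $\Sigma_{\gamma\delta}=y$, with $\alpha<\beta$ and $\gamma<\delta$. In that case \eqref{P} is
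\begin{equation}\label{key}
P=\big\langle(1+x\chi_\alpha\chi_\beta)(1+y\chi_\gamma\chi_\delta)\big\rangle_g
=1-xy\,g_{\alpha\gamma}\,g_{\beta\delta}.
\end{equation}
Indeed $g_{\alpha\beta}=g_{\gamma\delta}=0$, because $g$ is block diagonal. The contraction $g_{\alpha\delta}g_{\beta\gamma}$ vanishes too, since the block of $\alpha$ precedes that of $\beta$ and the block of $\gamma$ precedes that of $\delta$. If the two entries coincide, we set that entry to $x+y$, and \eqref{key} holds with $P=1$.

Applying the binomial theorem to $P^N$ in \eqref{bracket} gives
\begin{equation}\label{three}
[1]=1,\qquad[G_{\alpha\beta}^q]=0,\qquad
[G_{\alpha\beta}^qG_{\gamma\delta}^q]=\frac{q!^2}{N^{2q}}\binom Nq\,g_{\alpha\gamma}^q\,g_{\beta\delta}^q.
\end{equation}
Thus $[U]=0$. By \eqref{signs} we have $s_{ab}s_{cd}=s_{ac}s_{bd}$, so the sum in $[U^2]$ separates:
\begin{equation}\label{U2}
[U^2]=\frac{q!^2}{N^{2q}}\binom Nq\sum_{r<r'}X_rX_{r'},\qquad
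X_r=\frac{NJ^2}{q}\sum_{\alpha,\gamma\,\in\,\text{block }r}s_{ac}\,g_{\alpha\gamma}^q.
\end{equation}
The remaining weight $\prod_re^{-I_r}$ describes $k$ independent copies of the two-replica problem, and $X_r$ depends only on the $r$th copy. There are $k(k-1)/2$ choices of $r<r'$, so
\begin{equation}\label{refined}
\frac{K_k}{K_1^k}=c_k\left[1+\frac{k(k-1)}4\,\frac{q!^2}{N^{2q}}\binom Nq\,\langle X\rangle_1^2+O(N^{3-3q/2})\right].
\end{equation}

It remains to evaluate $X$ on a two-replica saddle, where $g=\mathsf G$. Take the $aa$ component of $(\partial_t-\mathsf\Sigma)\mathsf G=1$ and let the time difference tend to zero from above. Using \eqref{saddle} and antisymmetry,
\begin{equation}
\partial_t\mathsf G_{aa}(0^+)=\sum_b\int_0^T\dd t'\,\mathsf\Sigma_{ab}(t,t')\,\mathsf G_{ba}(t',t)
=-J^2\sum_bs_{ab}\int_0^T\dd t'\,\mathsf G_{ab}(t,t')^q.
\end{equation}
Summing over $a=L,R$ and integrating over $t$, we find
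\begin{equation}\label{Xsaddle}
X=-\frac{NT}{q}\,\partial_t(\mathsf G_{LL}+\mathsf G_{RR})\big|_{t\to0^+}=\ii T\Delta_E.
\end{equation}
The functional $X/N$ does not depend on $N$, and $\overline\Delta_E$ is imaginary. Hence \eqref{leading} gives
\begin{equation}
\langle X\rangle_1^2=T^2|\overline\Delta_E|^2+O(N).
\end{equation}
Finally, $q!\binom Nq=N^q\,(1+O(N^{-1}))$, and $3-3q/2\leq1-q$ for $q\geq4$. Equation \eqref{refined} therefore reduces to \eqref{main}, which proves the theorem. \qed

\section{Discussion}\label{sec:disc}

The proof is short because \eqref{three} holds away from the saddle. Its first identity says that the diagrams without a vertex $U$ sum to $K_1^k$, to every loop order. Its second says that the diagrams with exactly one such vertex sum to zero. Neither class has to be examined. Equation \eqref{refined} also contains more than \eqref{main}: every correction larger than $N^{3-3q/2}$ is determined by the single two-replica quantity $\langle X\rangle_1$. For $q=2$ the truncation \eqref{truncate} fails, as it should, since that model has non-Gaussian moments at leading order \cite{LT}.

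The steps from \eqref{split} to \eqref{U2} that remove the perpendicular fields do not use the size of the blocks. For example, take $2k$ blocks of one replica each, with the $L$ replicas on a given one-replica saddle and the $R$ replicas on its conjugate. The factorised contribution is then multiplied by
\begin{equation}
1+\frac{q!}{N^q}\left[\frac{k(k-1)}4(X_L+X_R)^2+\frac k2X_LX_R\right]+O(N^{1-q}),\qquad
X_a=-\frac{NT}q\,\partial_t\mathsf G_{aa}(0^+).
\end{equation}
This is the formula for the slope given at the end of section 3.4 of \cite{LT}.

Like the original derivation, ours gives no bound that is uniform in $k$ or $T$, and it does not evaluate $\overline\Delta_E$. Turning \eqref{main} into an asymptotic theorem for the full moments would require control of the other saddles, and of times that grow with $N$.

\appendix

\section{A check at finite $N$}\label{app}

The coefficient in \eqref{main} has an exact counterpart that involves no saddle points. The argument is the one used for two single traces in \cite[section 3.1]{BBNR}, applied here to $F=|Z(\ii T)|^2$. We regard $F$ as a function of the $M=\binom Nq$ couplings. It is smooth, with bounded derivatives, and we put $S=\langle F\rangle$.

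Take $k$ jointly Gaussian copies $J^1,\dots,J^k$ of the couplings, with $\langle J_A^rJ_B^{r'}\rangle=u\,\sigma^2\delta_{AB}$ for $r\neq r'$, and let $\Phi(u)=\langle\prod_rF(J^r)\rangle$. Then $\Phi(0)=S^k$, while $\Phi(1)$ is the $k$th moment. In \eqref{split} this deformation replaces $U$ by $uU$. Gaussian integration by parts gives
\begin{equation}\label{price}
\Phi^{(m)}(u)=\Big\langle D^m\prod_rF(J^r)\Big\rangle,\qquad
D=\sigma^2\sum_{r<r'}\sum_A\frac{\partial}{\partial J_A^r}\frac{\partial}{\partial J_A^{r'}}.
\end{equation}

Conjugation by the unitary $\sqrt2\,\psi_i$ reverses the sign of every $J_A$ with $i\in A$ and preserves $F$. Hence $\langle\partial_AF\rangle=0$, and $\langle\partial_A\partial_BF\rangle=0$ for $A\neq B$. Permutations of the fermions show that $\langle\partial_A^2F\rangle$ is independent of $A$. Since $F$ depends only on the products $TJ_A$,
\begin{equation}
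M\sigma^2\langle\partial_A^2F\rangle=\sum_B\langle J_B\partial_BF\rangle=T\partial_TS.
\end{equation}
At $u=0$ the average in \eqref{price} factorises, and a factor with exactly one derivative vanishes. So $\Phi'(0)=0$, and in $\Phi''(0)$ the two operators $D$ must have the same $r$, $r'$ and $A$. At fixed $N$ and $T$ this gives
\begin{equation}
\frac{\Phi(u)}{S^k}=1+\frac{k(k-1)}{4M}\,(T\partial_T\log S)^2\,u^2+O(u^3).
\end{equation}

To compare with \eqref{main}, note that $1/M\sim q!/N^q$ and $T\partial_T\log S=J\partial_J\log S$. The latter is the expectation value of $-J\partial_JI$ in the two-replica integral, and on a saddle $-J\partial_JI=X=\ii T\Delta_E$ by \eqref{action} and \eqref{Xsaddle}. The two coefficients therefore match. This is a statement about the Taylor expansion at $u=0$, and it does not estimate $\Phi(1)$.

\end{document}
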